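\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ts}{\Theta^*}
\newcommand{\hT}{\hat\Theta_n}
\newcommand{\bPhi}{\bar\varPhi}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmin}{\lambda_{\min}}
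\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nT}[1]{\|#1\|_{\mathrm T}}
\newcommand{\nH}[1]{\|#1\|_{\bH}}

\title{A Sample-Optimal and Computationally Efficient Method\\ for Learning Exponential Family Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many i.i.d.\ samples are needed to learn the natural parameter of a bounded $k$-parameter exponential family to $\ell_2$ error $\alpha$, in the model of Shah, Shah and Wornell. Let $B$ bound the exponent of the density, let $\lmin$ be the least eigenvalue of the autocorrelation matrix of the centered statistics, and suppose $\eps=\alpha\sqrt{\lmin}\le1$. We give an estimator that succeeds with probability $1-\delta$ from
\[
O\Big(\frac{(1+B)^2k+e^{2B}\log(2/\delta)}{\eps^2}+\frac{ke^{2B}}{\eps}\Big)
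\]
samples, in time polynomial in $k$, $1/\eps$ and $e^B$. For $B\ge1$ and small $\eps$, the first term is minimax optimal up to a universal constant, and the second up to a factor $O(\log^2 k)$. In contrast, the estimator of Shah, Shah and Wornell, and even the exact constrained maximum likelihood estimator, can require $\Omega(ke^{2B}/\eps^2)$ samples. Our estimator is also asymptotically efficient. Under sparse and low-rank constraints with constant $B$, it needs only $O(\eps^{-4}\log k)$ samples, which is optimal in the high-dimensional sparse case.
\end{abstract}

\section{Introduction}

Consider a random vector with bounded support $\cX\subset\R^p$ and density proportional to $\exp(\ip{\Ts}{\Phi(x)})$. The natural statistic $\Phi$ is known. The natural parameter $\Ts$ has $k$ entries and lies in a known convex set $\Lambda$. The task is to recover $\Ts$ from independent samples $x^{(1)},\dots,x^{(n)}$, although the normalizing constant is not available in closed form.

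Shah, Shah and Wornell \cite{SSW21} proposed minimizing, over $\Lambda$, the convex loss
\begin{equation}\label{eq:L}
\cL_n(\Theta)=\frac1n\sum_{t=1}^n\exp\big(-\ip{\Theta}{\varPhi(x^{(t)})}\big),
\end{equation}
where $\varPhi$ is $\Phi$ minus its mean under the uniform distribution on $\cX$. Their assumptions give a bound $|\ip{\Theta}{\varPhi(x)}|\le B$ on $\Lambda\times\cX$, and a positive least eigenvalue $\lmin$ for the autocorrelation matrix of $\varPhi$. Write $\eps=\alpha\sqrt{\lmin}$. Their main result \cite[Theorem 4.3]{SSW21}, with the constants in its proof, gives error $\alpha$ from roughly $k^2e^{4B}/\eps^4$ samples. They later obtained $\mathrm{poly}(k)/\alpha^2$ samples with the same loss \cite{SSW23}.

These works leave the optimal sample complexity undetermined. Both also ask whether one estimator can be computationally and asymptotically efficient on this class. We address both questions.

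\subsection{Contributions}

Our results fall into three groups. Table~\ref{tab} compares the sample complexities.

\medskip\noindent{\bf 1.\ A Tractable Estimator: Finite Sample Guarantees, Efficiency.}
We add a one-dimensional convex penalty to the negative log-likelihood. The penalty is calibrated using the minimum \emph{value} of \eqref{eq:L}, rather than its minimizer. In the resulting sample complexity, $k$ and $e^{2B}$ are added rather than multiplied at order $1/\eps^2$ (Theorem~\ref{thm:finite}). Under sparse, low-rank and sparse-plus-low-rank constraints, the explicit dependence on $k$ is logarithmic. The estimator attains the Cram\'er--Rao bound (Theorem~\ref{thm:asym}). It is computed by stochastic gradient descent, using uniform draws from $\cX$ (Lemma~\ref{lem:alg}).

\medskip\noindent{\bf 2.\ Matching Lower Bounds.}
Each term of our general bound is necessary for every estimator, the last one up to a factor $\log^2(ek)$ (Theorem~\ref{thm:lower}). For $B\ge1$ and small $\eps$, this determines the minimax sample complexity up to a constant whenever $B=O(1)$ or $\eps\le\max\{e^{-2B},1/k\}$.

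\medskip\noindent{\bf 3.\ Separation from Existing Estimators.}
We determine the worst-case rate of the minimizer of \eqref{eq:L} up to a factor $(1+B)^2$, under exactly the hypotheses of \cite{SSW21}. It is strictly worse than ours, and so is the rate of the constrained maximum likelihood estimator (MLE); see Theorem~\ref{thm:compare}. Our bound therefore cannot be reached by a better analysis of either method.

\begin{table}[ht]
\centering
\caption{Samples for $\ell_2$ error $\alpha$, where $\eps=\alpha\sqrt{\lmin}$. Logarithms and powers of $1+B$ are omitted. The second row treats $B$ and $\lmin$ as constants.}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Estimator & Reference & Samples\\
\midrule
Minimizer of $\cL_n$ & \cite{SSW21} & $k^2e^{4B}/\eps^4$\\
Minimizer of $\cL_n$ & \cite{SSW23} & $\mathrm{poly}(k)/\alpha^2$\\
Minimizer of $\cL_n$ (tight) & Theorem~\ref{thm:compare} & $ke^{2B}/\eps^2$\\
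\midrule
Algorithm~\ref{alg:main} & Theorem~\ref{thm:finite} & $(k+e^{2B})/\eps^2+ke^{2B}/\eps$\\
Any (lower bound) & Theorem~\ref{thm:lower} & $(k+e^{2B})/\eps^2+ke^{2B}/\eps$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}

We first discuss methods for the same model, then other families, and finally the sources of our techniques.

\medskip\noindent{\bf Surrogate objectives.}
The loss \eqref{eq:L} is a global form of interaction screening \cite{VMLC16}. Besides \cite{SSW21,SSW23}, the closest work is by Ryu, Shah and Wornell \cite{RSW25}. They place this loss and Monte Carlo maximum likelihood in one class of noise-contrastive estimators, and prove $n^{-1/2}$ rates for regularized versions on bounded families. Sood and Shah \cite{SS26} use a related loss for mixtures. We know of no earlier matching upper and lower bounds in $k$, $B$, $\lmin$ and $\alpha$.

\medskip\noindent{\bf Approximating the MLE.}
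It is known that Monte Carlo likelihood methods approach the MLE as the simulation budget grows \cite{Gey94,RC18}. Stochastic gradient descent with rejection sampling is a standard tool in truncated statistics \cite{DGTZ18,LWZ23}, and we use it as a subroutine. Asymptotic efficiency alone can be obtained from these ideas once one notes that rejection sampling is cheap for bounded $B$. The new ingredient here is the correction that makes the likelihood optimal in finite samples.

\medskip\noindent{\bf Other exponential families.}
Score matching has polynomial guarantees for families of polynomials, both asymptotically \cite{PRSLMR23} and in finite samples \cite{SJMVL26}. These results use the form of the statistics, whereas ours allow any bounded measurable statistics. Bounds logarithmic in $k$ are known for the likelihood risk under $\ell_1$ regularization \cite{DPS07}, and for linear regression over $\ell_1$ balls \cite{RWY11}. Our results for sparse parameters use the same duality and packing arguments.

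\medskip\noindent{\bf Techniques.}
Estimating a normalizing constant by averaging reciprocal densities goes back at least to \cite{GD94}. Estimating a divergence by the value of a convex program is studied in \cite{NWJ10}. Our concentration inequality (Proposition~\ref{prop:concave}) combines the volume argument for universal portfolios \cite{BK99} with localized priors in the manner of Catoni \cite{Cat07}. It concerns bounded functions; for unbounded logistic likelihood ratios an extra logarithm is unavoidable \cite{CPZ26}. One of our lower bounds adapts the moment matching and Poissonization method of Wu and Yang \cite{WY16}.

\subsection{Useful notations and outline}

\noindent{\bf Notations.}
We identify tensors in $\R^{k_1\times k_2\times k_3}$ with vectors in $\R^k$, $k=k_1k_2k_3$, with inner product $\ip{\cdot}{\cdot}$ and Euclidean norm $\nT{\cdot}$. The $i$th slice of $\Theta$ is $\Theta^{(i)}\in\R^{k_1\times k_2}$. We write $Qf$ or $Q[f]$ for $\int f\,dQ$, and $z_+=\max\{z,0\}$. The uniform distribution on $\cX$ is $\cU$, and the empirical distribution of the samples is $P_n$. The letters $c,C$ denote positive universal constants, which may change from line to line.

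\medskip\noindent{\bf Outline.}
Section~\ref{sec:problem} gives the model, Section~\ref{sec:alg} the estimator, and Section~\ref{sec:main} the results. Section~\ref{sec:conc} discusses what remains open. The proofs are in the Appendix.

\section{Problem Formulation}\label{sec:problem}

The four assumptions below are those of \cite{SSW21}.

\medskip\noindent{\bf Natural parameter $\Theta$.} Each slice has its own norm constraint.

\begin{assumption}\label{a:par}
$\Ts\in\Lambda=\{\Theta:\cR_i(\Theta^{(i)})\le r_i\text{ for all }i\le k_3\}$, for known norms $\cR_i$ and radii $r_i>0$.
\end{assumption}

\noindent{\bf Natural statistic $\Phi$.} Let $\varPhi=\Phi-\cU\Phi$, and let $\cR_i^*$ be the norm dual to $\cR_i$.

\begin{assumption}\label{a:dual}
$\cR_i^*(\varPhi^{(i)}(x))\le d_i$ for all $i\le k_3$ and $x\in\cX$.
\end{assumption}

\begin{assumption}\label{a:max}
All entries of $\varPhi(x)$ lie in $[-\phi_{\max},\phi_{\max}]$, for all $x\in\cX$.
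\end{assumption}

\noindent{\bf The exponential family.} Define
\[
B=\sum_ir_id_i,\qquad f_\Theta=\ip{\Theta}{\varPhi},\qquad \psi(\Theta)=\log\cU e^{f_\Theta},\qquad \frac{dP_\Theta}{d\cU}=e^{f_\Theta-\psi(\Theta)}.
\]
Duality and Jensen's inequality give
\begin{equation}\label{eq:basic}
\cU f_\Theta=0,\qquad |f_\Theta|\le B,\qquad 0\le\psi(\Theta)\le B\qquad(\Theta\in\Lambda).
\end{equation}
The samples are drawn from $P=P_{\Ts}$. The family is \emph{minimal} if no $f_\Delta$ with $\Delta\ne0$ is constant $\cU$-almost everywhere. Let $\bH=P[\varPhi\varPhi^T]$ and $\nH{\Delta}^2=\Delta^T\bH\Delta=Pf_\Delta^2$.

\begin{assumption}\label{a:eig}
The least eigenvalue $\lmin$ of $\bH$ is positive.
\end{assumption}

We prove our bounds in the seminorm $\nH{\cdot}$. Assumption~\ref{a:eig} serves only to convert them through $\nT{\Delta}\le\nH{\Delta}/\sqrt{\lmin}$. The value of $\phi_{\max}$ affects only the running time.

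\medskip\noindent{\bf Goal.} Using as few samples as possible, compute $\hT$ such that $\nT{\hT-\Ts}\le\alpha$ with probability at least $1-\delta$.

\subsection{Examples}

Following \cite{SSW21}, a constraint is called \emph{sparse} if $\cR_i$ is the entrywise $L_{1,1}$ norm, and \emph{low-rank} if $\cR_i$ is the nuclear norm. The dual norms are the maximum norm and the spectral norm. Two slices, one of each kind, give a \emph{sparse-plus-low-rank} constraint. Typical statistics are polynomials and trigonometric functions on a box or a Euclidean ball. A uniform point of either set can be drawn in $O(p)$ operations.

\section{Algorithm}\label{sec:alg}

The error of an estimate $\Ts+\Delta$ splits as
\begin{equation}\label{eq:split}
\nH{\Delta}^2=\Var_P(f_\Delta)+(Pf_\Delta)^2 .
\end{equation}
The likelihood controls the variance with no exponential factor. The second term involves only one linear functional of the parameter, so we estimate that functional separately.

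\medskip\noindent{\bf The loss function and the estimator.}
Let $\bPhi=P_n\varPhi$, and let $\cN_n(\Theta)=\psi(\Theta)-\ip{\Theta}{\bPhi}$ be the negative log-likelihood. We estimate $\ip{\Ts}{\bPhi}$ by the \emph{anchor}
\begin{equation}\label{eq:anchor}
a_n=-\min_{\Lambda}\cN_n-\min_{\Lambda}\log\cL_n .
\end{equation}

\begin{definition}[Anchored likelihood]
Given a target accuracy $\eps\in(0,1]$ and an approximation $\hat a$ of $a_n$, let
\[
\cJ_n(\Theta)=\cN_n(\Theta)+\Big(\big|\ip{\Theta}{\bPhi}-\hat a\big|-\frac\eps4\Big)_+ .
\]
\end{definition}

Our estimator $\hT$ minimizes the convex function $\cJ_n$ over $\Lambda$, up to a tolerance $\gamma$. Throughout,
\[
\beta=2+4B,\qquad \xi=\frac{\eps^2}{64\beta}\le\frac{\eps}{128},\qquad 0<\gamma\le\xi .
\]
Since $\Lambda=-\Lambda$, all three minimizations have the form $\min_\Lambda\{\log Qe^{f_\Theta}+h(\Theta)\}$, with $Q\in\{\cU,P_n\}$ and $h$ convex and explicit. One subroutine handles them. Let $G=\sqrt k\,\phi_{\max}$, let $R\ge\max_\Lambda\nT{\Theta}$, and set
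\[
\zeta=\frac{\delta}{8n},\quad
\tau=\Big\lceil\frac{81G^2R^2\log(1/\zeta)}{\gamma^2}\Big\rceil,\quad
\eta=\frac{R}{3G\sqrt\tau},\quad
m=\Big\lceil\frac{2^{11}e^{2B}\log(2/\zeta)}{\eps^2}\Big\rceil .
\]

\begin{algorithm}[H]
\caption{$\textsc{Descent}(Q,h)$}
$\Theta_1\leftarrow0$\;
\For{$t=1,\dots,\tau$}{
Draw $y\sim Q$ and accept it with probability $e^{f_{\Theta_t}(y)-B}$, repeating until a point $y_t$ is accepted\;
$v_t\leftarrow\varPhi(y_t)+{}$a subgradient of $h$ at $\Theta_t$\;
$\Theta_{t+1}\leftarrow$ Euclidean projection of $\Theta_t-\eta v_t$ onto $\Lambda$\;
}
\Return $\tau^{-1}\sum_{t\le\tau}\Theta_t$
\end{algorithm}

\medskip
\begin{algorithm}[H]
\caption{Anchored likelihood estimator}\label{alg:main}
$\Theta'\leftarrow\textsc{Descent}(\cU,-\ip{\cdot}{\bPhi})$ and $\Theta''\leftarrow-\textsc{Descent}(P_n,0)$\;
Draw $y_1,\dots,y_m\sim\cU$ and set $\hat\psi\leftarrow\log\big(m^{-1}\sum_je^{f_{\Theta'}(y_j)}\big)$\;
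$\hat a\leftarrow\ip{\Theta'}{\bPhi}-\hat\psi-\log\cL_n(\Theta'')$\;
\Return $\hT\leftarrow\textsc{Descent}(\cU,\cJ_n-\psi)$
\end{algorithm}

\medskip
Let $c(\Lambda)$ be the cost of a projection. Let $c(\varPhi)\ge k$ be the cost of drawing a uniform point and evaluating $\varPhi$.

\begin{lemma}\label{lem:alg}
Let Assumptions \ref{a:par}--\ref{a:max} hold. Conditionally on the samples, with probability at least $1-\delta/(2n)$,
\begin{equation}\label{eq:opt}
|\hat a-a_n|\le\eps/16\qquad\text{and}\qquad\cJ_n(\hT)\le\min_\Lambda\cJ_n+\gamma .
\end{equation}
The expected cost of Algorithm~\ref{alg:main} is $O\big((n+m+e^{2B}\tau)\,c(\varPhi)+\tau\,c(\Lambda)\big)$.
\end{lemma}

Appendix~\ref{app:alg} contains the proof, which is the usual analysis of projected stochastic subgradient descent.

\section{Analysis and Main results}\label{sec:main}

We begin by interpreting the anchor. We then give asymptotic guarantees, finite sample guarantees and lower bounds, and end with a comparison.

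\medskip\noindent{\bf 1.\ Connection with the Jeffreys divergence.}
Let $\cN(\Theta)=\psi(\Theta)-Pf_\Theta$ and $\cL(\Theta)=Pe^{-f_\Theta}$ be the population losses.

\begin{proposition}\label{prop:jeff}
$-\min_\Lambda\cN=\KL(P\|\cU)$ and $-\min_\Lambda\log\cL=\KL(\cU\|P)=\psi(\Ts)$. The sum of these two numbers is $Pf_{\Ts}$.
\end{proposition}

Thus the functional in \eqref{eq:split}, evaluated at $\Ts$, is the Jeffreys divergence between $P$ and $\cU$. Each of the two losses supplies one of its two terms. The short proof is in Appendix~\ref{app:finite}.

\medskip\noindent{\bf 2.\ Consistency, Normality and Efficiency.}
Let $I(\Ts)=\nabla^2\psi(\Ts)$ be the Fisher information.

\begin{theorem}\label{thm:asym}
Let Assumptions \ref{a:par}--\ref{a:max} hold and let the family be minimal. Fix $\eps\in(0,1]$ and $\delta\in(0,1)$, and run Algorithm~\ref{alg:main} with $\gamma=\min\{\xi,n^{-2}\}$. Then $\hT\to\Ts$ in probability. If $\Ts$ is in the interior of $\Lambda$, then $\sqrt n(\hT-\Ts)$ converges in distribution to a centered Gaussian with covariance $I(\Ts)^{-1}$.
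\end{theorem}

With this $\gamma$ the cost remains polynomial in $n$, $k$, $1/\eps$ and $e^B$. So the efficiency question of \cite{SSW21,SSW23} has a positive answer whenever $\cU$ can be sampled. The proof, in Appendix~\ref{app:asym}, shows that the penalty eventually vanishes at the MLE.

\medskip\noindent{\bf 3.\ Finite Sample Guarantees.} The following is our main result.

\begin{theorem}\label{thm:finite}
Let Assumptions \ref{a:par}--\ref{a:max} hold, and let $\eps\in(0,1]$, $\delta\in(0,1)$. Suppose either that
\begin{equation}\label{eq:Na}
n\ge C\Big(\frac{(1+B)^2k+e^{2B}\log(2/\delta)}{\eps^2}+\frac{ke^{2B}}{\eps}\Big),
\end{equation}
or that every $\cR_i$ is the $L_{1,1}$ norm or the nuclear norm and
\begin{equation}\label{eq:Nb}
n\ge C\Big(\frac{(1+B)^4}{\eps^4}+\frac{(1+B)^2e^{2B}}{\eps^2}\Big)\log\frac{2k}{\delta}.
\end{equation}
Then the output of Algorithm~\ref{alg:main} satisfies $\nH{\hT-\Ts}\le\eps$ with probability at least $1-\delta$. In particular, under Assumption~\ref{a:eig}, the choice $\eps=\min\{1,\alpha\sqrt{\lmin}\}$ gives $\nT{\hT-\Ts}\le\alpha$.
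\end{theorem}

The proof is in Appendix~\ref{app:finite}. It rests on two facts: (a) every $\Theta$ whose likelihood is nearly as large as that of $\Ts$ has a small variance term in \eqref{eq:split}, and (b) $-\min_\Lambda\log\cL_n$ estimates $\psi(\Ts)$ with fluctuation $O(e^B/\sqrt n)$ and bias $O(ke^{2B}/n)$. Both come from one inequality for concave empirical processes, which loses no logarithmic factor.

To compare running times, let $B,\phi_{\max},R,k_3=O(1)$ and $c(\varPhi)=O(k)$, take $\gamma=\xi$, and take $n$ of the order in \eqref{eq:Na}. Up to logarithms, the expected cost is $k(k+c(\Lambda))/\eps^4$. This is $k^2/\eps^4$ for sparse constraints and at most $k^{5/2}/\eps^4$ for low-rank constraints. The cost in \cite[Appendix H]{SSW21} is $k^4/\eps^6$ in both cases.

\medskip\noindent{\bf 4.\ Minimax Lower Bounds.}
Let $n^\star(k,B,\lambda,\alpha,\delta)$ be the least $n$ with the following property. For every minimal $k$-parameter family satisfying Assumptions \ref{a:par}--\ref{a:max} with $\sum_ir_id_i\le B$, some estimator, possibly randomized, has $\ell_2$ error at most $\alpha$ with probability at least $1-\delta$ at every $\Ts\in\Lambda$ with $\lmin\ge\lambda$.

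\begin{theorem}\label{thm:lower}
Let $\delta\le1/8$.

\emph{(a)} If $B\ge1$ and $\eps=\alpha\sqrt\lambda\le c$, then
\[
n^\star(k,B,\lambda,\alpha,\delta)\ge c\Big(\frac{B^2k+e^{2B}\log(1/\delta)}{\eps^2}+\frac{ke^{2B}}{\eps\log^2(ek)}\Big).
\]

\emph{(b)} For every $k$ there is a family with a sparse constraint, $B=\phi_{\max}=1$, and $\lmin\ge0.4$ throughout $\Lambda$, such that for all $\alpha\le1/4$ every estimator needs
\[
n\ge c\,\frac{s\log(ek/s)}{\alpha^2},\qquad s=\min\big\{k,\lfloor1/(16\alpha^2)\rfloor\big\}.
\]
\end{theorem}

Part (b) gives order $k/\alpha^2$ when $k\le\alpha^{-2}$, matching \eqref{eq:Na}. It gives order $\alpha^{-4}\log k$ when $k\ge\alpha^{-3}$, matching \eqref{eq:Nb}. The dependence of the lower bound on $\alpha$ was left open in \cite[Section 5]{SSW21}; we see that both exponents occur, according to the dimension. The proof is in Appendix~\ref{app:lower}.

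\medskip\noindent{\bf 5.\ Comparison with the traditional MLE and the minimizer of $\cL_n$.}

\begin{theorem}\label{thm:compare}
\emph{(a)} Let Assumptions \ref{a:par} and \ref{a:dual} hold. With probability at least $1-\delta$, every $\Theta\in\Lambda$ satisfies
\[
\nH{\Theta-\Ts}^2\le C\beta^2e^{2B}\,\frac{k+\log(1/\delta)}{n}+8\beta e^B\Big(\cL_n(\Theta)-\min_\Lambda\cL_n\Big).
\]

\emph{(b)} For all $k\ge C$ and $B,\lambda>0$, there are a minimal family and a parameter $\Ts$ satisfying Assumptions \ref{a:par}--\ref{a:eig}, with $\bH=\lambda I_k$, for which the following holds. If $\tilde\Theta_n$ minimizes either $\cL_n$ or $\cN_n$ over $\Lambda$, then
\[
\liminf_{n\to\infty}\ \mathbb P\Big(\nT{\tilde\Theta_n-\Ts}^2\ge\frac{ke^{2B}}{2^{11}\lambda n}\Big)\ge\frac34 .
\]
\end{theorem}

For example, if $e^{2B}=k$ and $\eps\to0$, both estimators need order $k^2/\eps^2$ samples, while ours needs $O(k\log^2k/\eps^2)$. In (b), $\Ts$ is a vertex of $\Lambda$, so there is no conflict with the efficiency of the MLE at interior points. The constraints bias all $k$ coordinates in one direction, and these biases add up in the second term of \eqref{eq:split}. The proof is in Appendix~\ref{app:compare}.

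\section{Conclusion, Remarks, Limitations, Future Work}\label{sec:conc}

\noindent{\bf Conclusion.}
Neither the likelihood nor the loss \eqref{eq:L}, minimized over $\Lambda$, is minimax optimal. Combining them gives a tractable, asymptotically efficient estimator whose sample complexity matches the lower bound, apart from a factor $\log^2(ek)$ in the term of order $1/\eps$.

\medskip\noindent{\bf What Algorithm~\ref{alg:main} requires.}
Like the algorithm of \cite{SSW21}, it evaluates $\varPhi$, projects onto $\Lambda$, and uses a lower bound on $\lmin$ to set its tolerance. It also draws from $\cU$, which is easy for the boxes and balls in our examples. Without such draws, Theorem~\ref{thm:compare}(a) still gives the optimal order $(k+\log(1/\delta))/\eps^2$ for constant $B$. The running times of both algorithms are exponential in $B$, so neither conflicts with the hardness of computing general partition functions.

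\medskip\noindent{\bf Assumption~\ref{a:eig}.}
Dimension can enter through $\lmin$. For a low-rank constraint, taking the trace of $\bH$ shows that $\lmin\le d_1^2/\max\{k_1,k_2\}$. If two slices share the same statistic, as is usual in sparse-plus-low-rank models, then $\lmin=0$. Our guarantee in $\nH{\cdot}$ is unaffected in both cases.

\medskip\noindent{\bf Limitations and Future Work.}
First, we have not closed the logarithmic gap. Our proof reduces it to $\log(ek)$ when $e^B\ge C\log(ek)$. Second, Theorem~\ref{thm:lower}(a) is a worst case over families, with no restriction on $\phi_{\max}$, and particular families may be easier. Third, we do not know whether the dependence on $B$ in \eqref{eq:Nb} is optimal.

{\small
\begin{thebibliography}{99}
\bibitem{BK99} A. Blum and A. Kalai. Universal portfolios with and without transaction costs. \emph{Machine Learning}, 35, 1999.
\bibitem{Cat07} O. Catoni. \emph{PAC-Bayesian Supervised Classification}. IMS Lecture Notes 56, 2007.
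\bibitem{CPZ26} H. Chardon, R. Pathak, and N. Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507, 2026.
\bibitem{DGTZ18} C. Daskalakis, T. Gouleakis, C. Tzamos, and M. Zampetakis. Efficient statistics, in high dimensions, from truncated samples. \emph{FOCS}, 2018.
\bibitem{DPS07} M. Dud\'ik, S. Phillips, and R. Schapire. Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. \emph{JMLR}, 8, 2007.
\bibitem{GD94} A. Gelfand and D. Dey. Bayesian model choice: asymptotics and exact calculations. \emph{J. R. Stat. Soc. B}, 56, 1994.
\bibitem{Gey94} C. Geyer. On the convergence of Monte Carlo maximum likelihood calculations. \emph{J. R. Stat. Soc. B}, 56, 1994.
\bibitem{LWZ23} J. Lee, A. Wibisono, and M. Zampetakis. Learning exponential families from truncated samples. \emph{NeurIPS}, 2023.
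\bibitem{NWJ10} X. Nguyen, M. Wainwright, and M. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. \emph{IEEE Trans. Inf. Theory}, 56, 2010.
\bibitem{PRSLMR23} C. Pabbaraju, D. Rohatgi, A. Sevekari, H. Lee, A. Moitra, and A. Risteski. Provable benefits of score matching. \emph{NeurIPS}, 2023.
\bibitem{RWY11} G. Raskutti, M. Wainwright, and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inf. Theory}, 57, 2011.
\bibitem{RC18} L. Riou-Durand and N. Chopin. Noise contrastive estimation: asymptotics, comparison with MC-MLE. arXiv:1801.10381, 2018.
\bibitem{RSW25} J. J. Ryu, A. Shah, and G. W. Wornell. A unified view on learning unnormalized distributions via noise-contrastive estimation. \emph{ICML}, 2025. arXiv:2409.18209.
\bibitem{SSW21} A. Shah, D. Shah, and G. W. Wornell. A computationally efficient method for learning exponential family distributions. \emph{NeurIPS}, 2021. arXiv:2110.15397.
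\bibitem{SSW23} A. Shah, D. Shah, and G. W. Wornell. On computationally efficient learning of exponential family distributions. arXiv:2309.06413, 2023.
\bibitem{SJMVL26} D. Smedira, A. Jayakumar, S. Misra, M. Vuffray, and A. Y. Lokhov. Finite sample bounds for learning with score matching. arXiv:2605.14168, 2026.
\bibitem{SS26} M. Sood and D. Shah. Learning mixtures of exponential family. arXiv:2611.15698, 2026.
\bibitem{Tro12} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem{VMLC16} M. Vuffray, S. Misra, A. Y. Lokhov, and M. Chertkov. Interaction screening: efficient and sample-optimal learning of Ising models. \emph{NeurIPS}, 2016.
\bibitem{WY16} Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inf. Theory}, 62, 2016.
\end{thebibliography}}

\appendix
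\section*{Appendix}

\noindent{\bf Organization.}
Appendix~\ref{app:alg} analyzes the algorithm. Appendix~\ref{app:concave} proves the concentration inequality, and Appendix~\ref{app:dev} applies it to the two losses. Appendices \ref{app:finite}--\ref{app:compare} prove the results of Section~\ref{sec:main}.

\medskip\noindent{\bf Additional Notations.} Let
\[
g_\Theta=f_\Theta-f_{\Ts},\quad V(\Theta)=\Var_P(g_\Theta),\quad \psi^*=\psi(\Ts),\quad w=\frac{d\cU}{dP}=e^{\psi^*-f_{\Ts}},\quad W=e^{2B}.
\]
By \eqref{eq:basic}, for $\Theta\in\Lambda$,
\begin{equation}\label{eq:w}
|g_\Theta|\le2B,\qquad Pw=1,\qquad P[w\varPhi]=0,\qquad 0<w\le W,\qquad 0<we^{-g_\Theta}\le W .
\end{equation}
As in \cite{VMLC16,SSW21}, we use the elementary inequality
\begin{equation}\label{eq:elem}
e^z-1-z\ge\frac{z^2}{2+|z|}\qquad(z\in\R).
\end{equation}

\section{Proof of Lemma~\ref{lem:alg}}\label{app:alg}

Consider one call to \textsc{Descent}, conditionally on everything that precedes it. Let $\psi_Q(\Theta)=\log Qe^{f_\Theta}$, and let $\Theta^\circ$ minimize $\psi_Q+h$ over $\Lambda$. The acceptance probability lies in $[e^{-2B},1]$. So an iteration uses at most $e^{2B}$ proposals on average, which gives the stated cost. The accepted point has $Q$-density proportional to $e^{f_{\Theta_t}}$, so $\varPhi(y_t)$ has conditional mean $\nabla\psi_Q(\Theta_t)$.

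In all three calls, the subgradients of $h$ have norm at most $2G$. Hence $\nT{v_t}\le3G$. Projection is nonexpansive, so
\[
\nT{\Theta_{t+1}-\Theta^\circ}^2\le\nT{\Theta_t-\Theta^\circ}^2-2\eta\ip{v_t}{\Theta_t-\Theta^\circ}+9\eta^2G^2 .
\]
Summing over $t$ gives $\sum_t\ip{v_t}{\Theta_t-\Theta^\circ}\le3GR\sqrt\tau$. The terms $\ip{\nabla\psi_Q(\Theta_t)-\varPhi(y_t)}{\Theta_t-\Theta^\circ}$ are martingale differences bounded by $4GR$. By Azuma's inequality, their sum is at most $4GR\sqrt{2\tau\log(1/\zeta)}$ with probability at least $1-\zeta$. By convexity, the average iterate is then suboptimal by at most $9GR\sqrt{\log(1/\zeta)/\tau}\le\gamma$.

Next, $e^{f_{\Theta'}-\psi(\Theta')}$ takes values in $[0,e^B]$ and has $\cU$-mean $1$. By Hoeffding's inequality, its average over the $m$ uniform points is within $\eps/64$ of $1$ with probability at least $1-\zeta$. In that case $|\hat\psi-\psi(\Theta')|\le\eps/32$.

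These four events hold together with probability at least $1-4\zeta=1-\delta/(2n)$. On their intersection, $\hT$ is $\gamma$-optimal and $|\hat a-a_n|\le2\gamma+\eps/32\le\eps/16$. \qed

\section{The maximum of a concave empirical process}\label{app:concave}

We state the inequality, derive a special case that we use repeatedly, and then give the proof.

\begin{proposition}\label{prop:concave}
Let $q_\Theta(x)$ be bounded on $\Lambda\times\cX$, measurable in $x$, and continuous and concave in $\Theta$, with $q_{\Ts}=0$. Suppose that, for some $A>0$ and all $\Theta\in\Lambda$,
\[
|q_\Theta-Pq_\Theta|\le A\qquad\text{and}\qquad\Var_P(q_\Theta)\le-A\,Pq_\Theta .
\]
Then for every $t>0$, with probability at least $1-e^{-t}$, $\ \max_{\Theta\in\Lambda}P_nq_\Theta\le8A(k+t)/n$.
\end{proposition}

\begin{corollary}\label{cor:lin}
Let $h_\Theta(x)$ be linear in $\Theta-\Ts$, with $|h_\Theta|\le1$ for $\Theta\in\Lambda$. Let $\mu$ be a fixed function with $|\mu|\le1$. With probability at least $1-e^{-t}$,
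\[
(P_n-P)[\mu h_\Theta]\le\tfrac18Ph_\Theta^2+64(k+t)/n\qquad\text{for all }\Theta\in\Lambda .
\]
\end{corollary}

\begin{proof}
The function $q_\Theta=\mu h_\Theta-P[\mu h_\Theta]-Ph_\Theta^2/8$ is concave in $\Theta$. It satisfies $|q_\Theta-Pq_\Theta|\le2$ and $\Var_P(q_\Theta)\le Ph_\Theta^2=-8Pq_\Theta$. Apply Proposition~\ref{prop:concave} with $A=8$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:concave}]
Put
\[
F(\Theta)=\frac n{2A}P_nq_\Theta,\qquad D(\Theta)=-\E F(\Theta).
\]
Then $F$ is concave, and $D$ is convex and nonnegative with $D(\Ts)=0$. Since $e^y\le1+y+y^2$ for $|y|\le1$, independence gives, for $|s|\le1$,
\[
\E e^{sF}\le\exp\Big(-sD+\frac{ns^2\Var_P(q_\Theta)}{4A^2}\Big)\le\exp\Big(-sD+\frac{s^2D}2\Big).
\]
Taking $s=1$ and $s=-1/2$, we obtain
\begin{equation}\label{eq:mgf}
\E e^{F}\le e^{-D/2},\qquad \E e^{-F/2}\le e^{D}.
\end{equation}

All integrals below are Lebesgue integrals over $\Lambda$. For $\Theta_0\in\Lambda$, the map $\Theta\mapsto(\Theta+\Theta_0)/2$ sends $\Lambda$ into itself and has Jacobian $2^{-k}$. So every measurable $u\ge0$ satisfies
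\begin{equation}\label{eq:shrink}
\int u\Big(\frac{\Theta+\Theta_0}2\Big)\,d\Theta\le2^k\int u .
\end{equation}
Define
\[
J=\int e^{-D}>0,\qquad Y_1=\int e^{F},\qquad Y_2=\int e^{-F/2-2D}.
\]
Convexity gives $D((\Theta+\Ts)/2)\le D(\Theta)/2$. Hence \eqref{eq:shrink} with $\Theta_0=\Ts$ yields $\int e^{-D/2}\le2^kJ$. Together with \eqref{eq:mgf}, this shows that
\[
\E Y_1\le2^kJ,\qquad \E Y_2\le J .
\]

Now let $\Theta_0$ maximize $F$, with value $F_{\max}$. Then
\[
e^{F_{\max}/2}\,\frac{J^2}{Y_2}\stackrel{(a)}\le\int e^{(F_{\max}+F(\Theta))/2}\,d\Theta\stackrel{(b)}\le\int e^{F((\Theta+\Theta_0)/2)}\,d\Theta\stackrel{(c)}\le2^kY_1,
\]
where $(a)$ is the Cauchy--Schwarz inequality $J^2\le Y_2\int e^{F/2}$, $(b)$ is concavity of $F$, and $(c)$ is \eqref{eq:shrink}. Take square roots and expectations, and use Cauchy--Schwarz once more:
\[
\E e^{F_{\max}/4}\le\frac{2^{k/2}\sqrt{\E Y_1\,\E Y_2}}{J}\le2^k .
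\]
By Markov's inequality, $F_{\max}\le4(k+t)$ with probability at least $1-e^{-t}$.
\end{proof}

\section{Uniform bounds for the two losses}\label{app:dev}

\begin{proposition}\label{prop:dev}
Under either hypothesis of Theorem~\ref{thm:finite}, with probability at least $1-\delta/2$, the following hold for all $\Theta\in\Lambda$:
\begin{align}
(P_n-P)g_\Theta&\le V(\Theta)/(2\beta)+\xi,\label{E1}\\
P_n[w(1-e^{-g_\Theta})]&\le\eps/32,\label{E2}\\
|P_nw-1|&\le\eps/32.\label{E3}
\end{align}
\end{proposition}

We use Bernstein's inequality in the following form. Let $Y$ be a centered random $k_1\times k_2$ matrix with $\|Y\|\le b$ and $\E\|Y\|^2\le v$, in either the maximum norm or the spectral norm. The mean $\bar Y$ of $n$ independent copies satisfies
\begin{equation}\label{eq:bern}
\mathbb P\Big(\|\bar Y\|>\sqrt{2v\ell/n}+\frac{2b\ell}{3n}\Big)\le2k_1k_2e^{-\ell}\qquad(\ell>0).
\end{equation}
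For the maximum norm, this is the scalar inequality with a union bound. For the spectral norm, it follows from \cite[Theorem 1.6]{Tro12}.

\begin{proof}[Proof of Proposition~\ref{prop:dev}]
Let $t=\log(8/\delta)$. By \eqref{eq:w}, $|w-1|\le W$ and $Pw^2\le W$. Both hypotheses give $n\ge CWt/\eps^2$. So the scalar case of \eqref{eq:bern} shows that \eqref{E3} fails with probability at most $\delta/4$. We show that each of \eqref{E1} and \eqref{E2} fails with probability at most $\delta/8$.

\medskip\noindent{\bf Under \eqref{eq:Na}.}
Apply Corollary~\ref{cor:lin} with $h_\Theta=(g_\Theta-Pg_\Theta)/\beta$ and $\mu=1$. It gives
\[
(P_n-P)g_\Theta\le\frac{V(\Theta)}{8\beta}+\frac{64\beta(k+t)}n .
\]
This implies \eqref{E1} when $n\ge2^{12}\beta^2(k+t)/\eps^2$. That condition follows from \eqref{eq:Na}, because $\beta^2\le16(1+B)^2\le16W$.

For \eqref{E2}, take $q_\Theta=w(1-e^{-g_\Theta})$. It is concave in $\Theta$, it vanishes at $\Ts$, and $|q_\Theta|\le W$ by \eqref{eq:w}. For every real $z$,
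\[
(1-e^{-z})^2=\int_0^z2e^{-s}(1-e^{-s})\,ds\le2\max\{1,e^{-z}\}\,(e^{-z}-1+z).
\]
Therefore
\[
Pq_\Theta^2\stackrel{(a)}\le2W\,P[w(e^{-g_\Theta}-1+g_\Theta)]\stackrel{(b)}=-2W\,Pq_\Theta,
\]
where $(a)$ uses $w\max\{1,e^{-g_\Theta}\}\le W$ and $(b)$ uses $P[wg_\Theta]=0$. Proposition~\ref{prop:concave} with $A=2W$ gives $\max_\Theta P_nq_\Theta\le16W(k+t)/n$. By \eqref{eq:Na} and $\eps\le1$, this is at most $\eps/32$.

\medskip\noindent{\bf Under \eqref{eq:Nb}.}
Let $\ell=\log(16k/\delta)$, and note that $n\ge W\ell$. Apply \eqref{eq:bern} to each $\varPhi^{(i)}-P\varPhi^{(i)}$, with $b=2d_i$ and $v=4d_i^2$. With probability at least $1-\delta/8$,
\[
(P_n-P)g_\Theta\le\sum_i2r_i\,\cR_i^*\big((P_n-P)\varPhi^{(i)}\big)\le9B\sqrt{\ell/n}\le\xi .
\]
Next apply \eqref{eq:bern} to each $w\varPhi^{(i)}$, which is centered, with $b=Wd_i$ and $v=Wd_i^2$. Since $1-e^{-z}\le z$, with probability at least $1-\delta/8$,
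\[
P_n[w(1-e^{-g_\Theta})]\le P_n[wg_\Theta]\le\sum_i2r_i\,\cR_i^*\big(P_n[w\varPhi^{(i)}]\big)\le5B\sqrt{W\ell/n}\le\eps/32 .\qedhere
\]
\end{proof}

\section{Proofs of Proposition~\ref{prop:jeff} and Theorem~\ref{thm:finite}}\label{app:finite}

\begin{proof}[Proof of Proposition~\ref{prop:jeff}]
We have $\cN(\Theta)=\KL(P\|P_\Theta)-\KL(P\|\cU)$, which is least at $\Ts$. By Jensen's inequality, $\cL(\Theta)=e^{-\psi^*}\cU e^{-g_\Theta}\ge e^{-\psi^*}$, with equality at $\Ts$. Finally, $\KL(\cU\|P)=\psi^*$ and $\KL(P\|\cU)=Pf_{\Ts}-\psi^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
By Lemma~\ref{lem:alg} and Proposition~\ref{prop:dev}, the bounds \eqref{eq:opt} and \eqref{E1}--\eqref{E3} hold together with probability at least $1-\delta$. We work on this event.

\medskip\noindent{\bf Growth of the likelihood.}
For $\Theta\in\Lambda$, let $z=\log(dP_\Theta/dP)=g_\Theta-\psi(\Theta)+\psi^*$. Then $|z|\le3B$ and $Pe^z=1$. By \eqref{eq:elem},
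\[
\KL(P\|P_\Theta)=P[e^z-1-z]\ge Pz^2/\beta\ge V(\Theta)/\beta .
\]
With \eqref{E1}, this gives
\begin{equation}\label{eq:growth}
\cN_n(\Theta)-\cN_n(\Ts)=\KL(P\|P_\Theta)-(P_n-P)g_\Theta\ge\frac{V(\Theta)}{2\beta}-\xi .
\end{equation}

\noindent{\bf Accuracy of the anchor.}
Since $\ip{\Ts}{\bPhi}=\psi^*-\cN_n(\Ts)$,
\[
a_n-\ip{\Ts}{\bPhi}=\Big(\cN_n(\Ts)-\min_\Lambda\cN_n\Big)-\log\Big(e^{\psi^*}\min_\Lambda\cL_n\Big).
\]
The first term lies in $[0,\xi]$ by \eqref{eq:growth}. For the second, note that
\[
e^{\psi^*}\cL_n(\Theta)=P_nw-P_n[w(1-e^{-g_\Theta})].
\]
By \eqref{E2} and \eqref{E3}, this is at least $1-\eps/16$ on $\Lambda$, and at most $1+\eps/32$ at $\Ts$. So the logarithm has absolute value at most $\eps/8$. Adding the error in \eqref{eq:opt},
\begin{equation}\label{eq:anchorgood}
|\hat a-\ip{\Ts}{\bPhi}|\le\frac\eps{128}+\frac\eps8+\frac\eps{16}<\frac\eps5 .
\end{equation}
In particular, the penalty vanishes at $\Ts$.

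\medskip\noindent{\bf Error of the estimator.}
Let $g=g_{\hT}$ and $V=V(\hT)$, and let $\pi\ge0$ be the penalty at $\hT$. By \eqref{eq:opt},
\begin{equation}\label{eq:comp}
\cN_n(\hT)-\cN_n(\Ts)+\pi\le\gamma\le\xi .
\end{equation}
Together with \eqref{eq:growth}, this gives $V/(2\beta)+\pi\le2\xi$. Hence $V\le\eps^2/16$ and $\pi\le2\xi$. The bound on $\pi$ and \eqref{eq:anchorgood} imply
\[
|P_ng|=|\ip{\hT-\Ts}{\bPhi}|\le\eps/4+2\xi+\eps/5 .
\]
Next, $(P_n-P)g\le3\xi$ by \eqref{E1}. Also $(P_n-P)g\ge-\xi$, by \eqref{eq:comp} and the identity in \eqref{eq:growth}. Thus $|Pg|\le9\eps/20+5\xi\le\eps/2$, and
\[
\nH{\hT-\Ts}^2=V+(Pg)^2\le\eps^2/16+\eps^2/4\le\eps^2 .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:asym}}\label{app:asym}

The events \eqref{E1}--\eqref{E3} do not involve $\delta$, and Proposition~\ref{prop:dev} applies at any confidence level once $n$ is large. So their probability tends to $1$. The same holds for \eqref{eq:opt} by Lemma~\ref{lem:alg}, and hence for \eqref{eq:anchorgood} and \eqref{eq:comp}. By minimality and compactness, $\nabla^2\psi\succeq\kappa I_k$ on $\Lambda$ for some $\kappa>0$.

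\medskip\noindent{\bf Consistency.}
We have $\nabla\cN_n(\Ts)=P\varPhi-\bPhi$. Strong convexity and \eqref{eq:comp} give
\[
\frac\kappa2\nT{\hT-\Ts}^2\le\nT{\bPhi-P\varPhi}\,\nT{\hT-\Ts}+\gamma .
\]
The right side tends to $0$ in probability.

\medskip\noindent{\bf Efficiency.}
Let $\Ts$ be an interior point. By the inverse function theorem, with probability tending to $1$ there is $\tilde\Theta_n\in\Lambda$ with $\nabla\psi(\tilde\Theta_n)=\bPhi$. By the central limit theorem and the delta method, $\sqrt n(\tilde\Theta_n-\Ts)$ has the stated Gaussian limit.

In particular $|\ip{\tilde\Theta_n-\Ts}{\bPhi}|\le\eps/20$ with probability tending to $1$. By \eqref{eq:anchorgood}, the penalty then vanishes at $\tilde\Theta_n$. Consequently
\[
\cN_n(\hT)\le\cJ_n(\hT)\le\cN_n(\tilde\Theta_n)+\gamma .
\]
Since $\nabla\cN_n(\tilde\Theta_n)=0$, strong convexity gives $\nT{\hT-\tilde\Theta_n}^2\le2/(\kappa n^2)$. So $\sqrt n(\hT-\Ts)$ has the same limit. \qed

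\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first construct two priors with matching moments. We then prove the two parts of the theorem.

\subsection{Supporting lemma}

A statement of this type appears in \cite{WY16}. We give a direct proof, because we also need the upper bound $C_1$.

\begin{lemma}\label{lem:moments}
There are universal constants $c_1,C_1>0$ with the following property. For every integer $L\ge1$, there are distributions $\pi_0,\pi_1$ on $[1,L^2+2]$ whose first $L$ moments agree, such that
\[
|\E_{\pi_0}\log Y-\E_{\pi_1}\log Y|\ge c_1,\qquad \E_{\pi_i}\log Y\le C_1\quad(i=0,1).
\]
\end{lemma}

\begin{proof}
For $0\le j\le L$, let
\[
z_j=1+L^2\sin^2\frac{\pi j}{2L}\in[1+j^2,\,1+L^2],\qquad l_j=\prod_{i\ne j}\frac{z_i}{z_i-z_j}.
\]
The $l_j$ are the Lagrange weights for evaluation at $0$. So the signed measure $\sigma=\delta_0-\sum_jl_j\delta_{z_j}$ annihilates all polynomials of degree at most $L$.

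Let $T_L$ be the Chebyshev polynomial of degree $L$. The polynomial $T_L(1-2(z-1)/L^2)$ equals $(-1)^j$ at $z_j$, and this is the sign of $l_j$. Since $1+2/L^2\le\cosh(2/L)$,
\[
1\le\sum_j|l_j|=T_L(1+2/L^2)\le\cosh2<4 .
\]
So the positive and negative parts of $\sigma$ have a common mass in $[1,5/2]$. Normalize them, and let $\pi_0,\pi_1$ be their images under $Y=1+z$. The first $L$ moments agree.

For $s>0$, the polynomial interpolating $1/(z+s)$ at the nodes is $\frac1{z+s}\big(1-\prod_j\frac{z_j-z}{z_j+s}\big)$. Hence $\int\frac{d\sigma(z)}{z+s}=\frac1s\prod_j(1+s/z_j)^{-1}$. We also have $\log(1+z)=\int_1^\infty\big(\frac1s-\frac1{z+s}\big)ds$ and $\sum_j1/z_j<3$. Therefore
\[
-\int\log(1+z)\,d\sigma(z)=\int_1^\infty\prod_j\Big(1+\frac s{z_j}\Big)^{-1}\frac{ds}s\ge\int_1^2e^{-3s}\frac{ds}s\ge e^{-6}\log2 .
\]
This proves the first claim with $c_1=e^{-6}/4$.

The nodes are an affine image of the roots of $(1-x^2)T_L'(x)$, whose derivative is $-L^2T_L(x)-xT_L'(x)$. This derivative has absolute value $L^2$ at the interior roots and $2L^2$ at $\pm1$. So the products $\prod_{i\ne j}|z_i-z_j|$ differ by a factor of at most $2$, and $|l_j|z_j\le2|l_0|z_0\le8$. As $\log(1+z)/z$ is decreasing,
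\[
\E_{\pi_i}\log Y\le\sum_{j\ge0}\frac{8\log(2+j^2)}{1+j^2}=:C_1<\infty .\qedhere
\]
\end{proof}

\subsection{Proof of part (a)}

By rescaling $\varPhi$ and $\Theta$ in opposite directions, we may assume that $\lambda=1$ and $\alpha=\eps$.

Any $k$ bounded functions that have $\cU$-mean zero and are linearly independent in $L^2(\cU)$ define an admissible minimal family. Indeed, take $k_2=k_3=1$ and
\begin{equation}\label{eq:supnorm}
\cR_1(\Theta)=\sup_x|f_\Theta(x)|,\qquad r_1=B,\qquad d_1=1 .
\end{equation}
We use this convention in three constructions, one for each term. This suffices, because the largest of three numbers is at least their average.

\medskip\noindent{\bf The term $e^{2B}\log(1/\delta)/\eps^2$.}
Let $\cX=[-1,1]^k$ and $\varPhi_j(x)=\mathrm{sign}(x_j)$. Consider the parameters $(B,0,\dots,0)$ and $(B-3\eps,0,\dots,0)$, where $\eps\le1/3$. Both have $\bH=I_k$. On the segment between them, the second derivative of $\psi$ is $\cosh^{-2}\Theta_1\le4e^{2-2B}$. So their KL divergence is at most $18\eps^2e^{2-2B}$.

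An $\eps$-accurate estimator distinguishes the two parameters. The Bretagnolle--Huber inequality then gives $2\delta\ge\frac12\exp(-18n\eps^2e^{2-2B})$. Since $\delta\le1/8$, the bound follows.

\medskip\noindent{\bf The term $B^2k/\eps^2$.}
Let $\eps\le1/4$ and $q=16\eps^2/(B^2k)\le1/k$. Take $2k$ disjoint intervals $E_j^\pm$ in $\cX=[0,1]$, each of length $u\le1/(2k)$, and put
\[
\varPhi_j=q^{-1/2}\big(\one_{E_j^+}-\one_{E_j^-}\big).
\]
Draw $\Ts$ uniformly from $\{\pm B\sqrt q\}^k\subset\Lambda$. The normalizing constant does not depend on the signs. Each pair $E_j^+\cup E_j^-$ has probability
\[
\frac{2u\cosh B}{1-2ku+2ku\cosh B}.
\]
This takes every value in $(0,1/k]$ as $u$ varies. Choose $u$ so that it equals $q$. Then $\bH=I_k$.

Suppose $n\le1/(8q)$. On average at most $k/8$ pairs contain a sample. So with probability at least $3/4$, at least $k/2$ pairs contain none. Given the samples, the signs of $\Ts$ on those pairs are independent and uniform. With conditional probability at least $1/2$, an estimator gets at least half of these signs wrong. Thus with probability at least $3/8>\delta$, its squared error is at least $(k/4)B^2q=4\eps^2$. Hence $n^\star>B^2k/(128\eps^2)$.

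\medskip\noindent{\bf The term $ke^{2B}/(\eps\log^2(ek))$.}
Put $L=\lceil2\log_2k\rceil$, $A=L^2+2$ and $b=B-1$. If $k$ is bounded by a universal constant, or if $e^{2b}<A$, this term is at most a constant times one of the previous two. So assume that $k$ is large and $A\le e^{2b}$. Let $M=k-1$ and $u=8\eps/c_1$. Since $\eps\le c$, we may assume $u\le1/4$ and $u(C_1+c_1)\le1$.

\emph{The family.} Partition $[0,1]$ into intervals $E_+$, $E_-$ and $E_1,\dots,E_M$, of lengths $1/2$, $1/2-u$ and $u/M$ each. The mean-zero functions $f$ that are constant on these intervals form a space of dimension $k$. Parametrize it linearly by
\[
\Theta_0=f(E_+)/\sqrt3,\qquad\Theta_j=\sqrt q\,f(E_j)\quad(1\le j\le M),\qquad q=\frac{2ue^{-2b}}{3M}.
\]

\emph{The priors.} Under hypothesis $i\in\{0,1\}$, draw $Y_1,\dots,Y_M$ independently from the distribution $\pi_i$ of Lemma~\ref{lem:moments}. Let $\bar v=M^{-1}\sum_j\log Y_j$, and set
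\[
f_{\Ts}=b\,(2\cdot\one_{E_+}-1)+\sum_j(\log Y_j)\one_{E_j}-u\bar v .
\]
This function has mean zero. The probabilities of $E_+$, $E_-$ and $E_j$ are proportional to
\begin{equation}\label{eq:weights}
1,\qquad(1-2u)e^{-2b},\qquad2ue^{-2b}Y_j/M .
\end{equation}
These weights have sum in $[1,3]$. Hence $P(E_+)\ge1/3$ and $P(E_j)\ge q$. So $Pf_\Delta^2\ge\nT{\Delta}^2$ for all $\Delta$, that is, $\lmin\ge1$.

The variance of $\bar v$ is at most $(\log A)^2/M$. So for large $k$, with probability at least $0.99$, $\bar v$ is within $c_1/4$ of its mean. On this event $0\le u\bar v\le1$. Since $\log A\le2b$, it follows that $|f_{\Ts}|\le B$, so $\Ts\in\Lambda$. On the same event, the possible values of $\Ts_0=(b-u\bar v)/\sqrt3$ under the two hypotheses are at least $uc_1/(2\sqrt3)>2\eps$ apart. An estimator as in the definition of $n^\star$ therefore gives a test with error at most $\delta+0.01$ under each hypothesis.

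\emph{Poissonization.} Suppose we observe instead independent Poisson counts for the intervals, with means $100n$ times the weights \eqref{eq:weights}. By Chebyshev's inequality, the total count is at least $n$ with probability at least $0.98$. In that case we can simulate $n$ independent samples from $P$: place the counted points uniformly in their intervals, order them at random, and keep the first $n$. So there is a test based on the counts whose two errors sum to at most $2(\delta+0.03)<1/2$.

\emph{Indistinguishability.} The counts of $E_\pm$ have the same law under both hypotheses and are independent of the other counts. The other $M$ counts are i.i.d.\ Poisson mixtures with random mean $\nu Y$, where $\nu=200nue^{-2b}/M$. Such a mixture gives the integer $j$ probability
\[
\sum_{t\ge j}\frac{(-1)^{t-j}\,\E(\nu Y)^t}{j!\,(t-j)!}.
\]
The terms with $t\le L$ agree under $\pi_0$ and $\pi_1$. If $\nu A\le L/(4e)$, the total variation distance between the two mixtures is therefore at most
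\[
\sum_{t>L}\frac{(2\nu A)^t}{t!}\le\sum_{t>L}\Big(\frac{2e\nu A}t\Big)^t\le2^{-L}\le k^{-2}.
\]
The two joint laws are then within $1/k$ in total variation, so the errors of every test sum to at least $1-1/k$. This is a contradiction. Hence $\nu A>L/(4e)$, that is,
\[
n>\frac{LMe^{2b}}{800\,e\,uA}\ge\frac{c\,ke^{2B}}{\eps\log(ek)} .
\]
This completes the proof of part (a). \qed

\subsection{Proof of part (b)}

Let $\cX=[-1,1]^k$ and $\varPhi_j(x)=\mathrm{sign}(x_j)$, and let $\Lambda$ be the unit $\ell_1$ ball. The coordinates are independent under each $P_\Theta$. So $\lmin\ge\cosh^{-2}(1)>0.4$ and $\KL(P_\Theta\|P_0)\le\nT{\Theta}^2/2$.

Choose $s$ disjoint blocks of $\lfloor k/s\rfloor$ coordinates each. Consider the vectors that have one entry $\pm4\alpha/\sqrt s$ in each block and vanish elsewhere. They lie in $\Lambda$ and have Euclidean norm $4\alpha$. They correspond to words of length $s$ over $Q=2\lfloor k/s\rfloor\ge2$ letters.

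By the Chernoff bound, the fraction of words that agree with a given word in at least $3s/4$ places is at most $\exp(-s\,\mathrm{kl}(\frac34\|\frac1Q))\le Q^{-cs}$, where $\mathrm{kl}$ is the binary KL divergence. Greedy selection thus gives $N\ge\max\{2,Q^{cs}\}$ words that differ pairwise in more than $s/4$ places. The corresponding parameters are more than $2\alpha$ apart.

An $\alpha$-accurate estimator identifies a uniformly chosen one of these parameters with error probability at most $1/8$. With $h_2$ the binary entropy in nats, Fano's inequality gives
\[
8n\alpha^2\ge\tfrac78\log N-h_2(1/8)\ge0.3\log N\ge cs\log(ek/s),
\]
as claimed. \qed

\section{Proof of Theorem~\ref{thm:compare}}\label{app:compare}

\subsection{Proof of part (a)}

Let $\omega=e^{-B-f_{\Ts}}\in[e^{-2B},1]$ and $h_\Theta=\sqrt\omega\,g_\Theta/\beta$. Then $|h_\Theta|\le1$, and $P[\sqrt\omega\,h_\Theta]=0$ by \eqref{eq:w}. By \eqref{eq:elem},
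\begin{equation}\label{eq:Lgrowth}
e^{-B}\big(\cL_n(\Theta)-\cL_n(\Ts)\big)=P_n[\omega(e^{-g_\Theta}-1)]\ge\beta\big(P_nh_\Theta^2-P_n[\sqrt\omega\,h_\Theta]\big).
\end{equation}
Set $t=\log((2\cdot5^k+1)/\delta)$, $\kappa=64(k+t)/n$ and $\rho^2=24\kappa$. Let $S=\{h_\Theta:\Theta\in\Lambda,\ Ph_\Theta^2=\rho^2\}$. This set lies on a sphere of radius $\rho$ in a subspace of $L^2(P)$ of dimension at most $k$. So it contains a $\rho/2$-net of itself with at most $5^k$ elements.

Apply Corollary~\ref{cor:lin} with $\mu=\sqrt\omega$, and with $\mu=\pm h_0$ for each $h_0$ in the net. All these bounds hold together with probability at least $1-\delta$. For $h\in S$ with nearest net point $h_0$,
\[
P_nh^2\stackrel{(a)}\ge2P_n[h_0h]-P_nh_0^2\stackrel{(b)}\ge\rho^2-P(h-h_0)^2-3\Big(\frac{\rho^2}8+\kappa\Big)\ge\frac{\rho^2}4,
\]
where $(a)$ uses $(h-h_0)^2\ge0$, and $(b)$ uses the corollary with $\mu=-h_0$ and $\mu=h_0$. Scaling $\Theta$ toward $\Ts$ shows that $P_nh_\Theta^2\ge Ph_\Theta^2/4$ whenever $Ph_\Theta^2\ge\rho^2$. For such $\Theta$, the right side of \eqref{eq:Lgrowth} is at least $\beta(Ph_\Theta^2/8-\kappa)$. In all cases, therefore,
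\[
Ph_\Theta^2\le24\kappa+\frac{8e^{-B}}\beta\Big(\cL_n(\Theta)-\min_\Lambda\cL_n\Big).
\]
The claim follows from $\nH{\Theta-\Ts}^2\le\beta^2e^{2B}Ph_\Theta^2$. \qed

\subsection{Proof of part (b)}

Both estimators and $\nH{\cdot}$ are invariant under linear reparametrization, and \eqref{eq:supnorm} keeps the assumptions valid in any basis. So it suffices to show, in a convenient basis, that $\nH{\tilde\Theta_n-\Ts}^2\ge ke^{2B}/(2^{11}n)$ with the stated probability. We can then pass to a basis in which $\bH=\lambda I_k$. Below, a bar denotes an average over $j=1,\dots,k$.

Partition $[0,1]$ into $E_0$, of length $1/2$, and $E_1,\dots,E_k$, of length $1/(2k)$ each. Let $\varPhi_j=\one_{E_j}-\one_{E_0}/k$. Then $f_\Theta$ equals $\Theta_j$ on $E_j$ and $-\bar\Theta$ on $E_0$, and $\Lambda=[-B,B]^k$. Take $\Ts=(-B,\dots,-B)$, so that
\[
q:=P(E_j)=\frac1{k(1+e^{2B})},\qquad q_0:=P(E_0)=1-kq\ge\frac12 .
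\]
Write $\Delta=\tilde\Theta_n-\Ts$, $v_j=\Delta_j+\bar\Delta$ and $e_j=P_n(E_j)-q$. All $\Delta_j$ and $v_j$ are nonnegative.

Both estimators are consistent, by part (a) and by the consistency argument of Appendix~\ref{app:asym}. So with probability tending to $1$, we have $v_j\le1$ and $\Delta_j<2B$ for all $j$. Then $e^{v_j}-1\le2v_j$, and every partial derivative of the loss at $\tilde\Theta_n$ is nonnegative.

\medskip\noindent{\bf The loss $\cL_n$.}
The condition $\partial_j\cL_n\ge0$ reads $qe^{v_j}\ge q_0P_n(E_j)/P_n(E_0)$. Since $P_n(E_0)=q_0-k\bar e$,
\[
2qv_j\ge\frac{q_0e_j+kq\bar e}{P_n(E_0)}=e_j+e^{-2B}\bar e+o_P(n^{-1/2}).
\]

\noindent{\bf The loss $\cN_n$.}
Let $D_j=P_{\tilde\Theta_n}(E_j)-q$. The condition $\partial_j\cN_n\ge0$ reads $D_j+\bar D\ge e_j+\bar e$. Also
\[
D_j=\frac{qe^{v_j}}{q_0+q\sum_ie^{v_i}}-q\le q(e^{v_j}-1)\le2qv_j .
\]

\noindent{\bf Conclusion.}
In both cases, $2q(v_j+\bar v)\ge(e_j)_+-|\bar e|-o_P(n^{-1/2})$. Averaging over $j$ and using $\bar v=2\bar\Delta$,
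\[
8q\bar\Delta\ge\frac1k\sum_j(e_j)_+-|\bar e|-o_P(n^{-1/2}).
\]
By the multinomial central limit theorem, $\sqrt{n/q}\,(e_j)_j$ converges in distribution to $(Z_j-(1-\sqrt{q_0})\bar Z)_j$, where the $Z_j$ are independent standard Gaussians. So the right side, multiplied by $\sqrt{n/q}$, converges to a random variable that is at least $k^{-1}\sum_j(Z_j)_+-2|\bar Z|$.

Since $\E(Z_1)_+>0.39$, this exceeds $1/4$ with probability at least $3/4$ once $k\ge C$. Hence $\liminf_n\mathbb P\big(\bar\Delta\ge1/(32\sqrt{nq})\big)\ge3/4$. On that event,
\[
\nH{\Delta}^2\ge q_0\bar\Delta^2\ge\frac1{2^{11}nq}\ge\frac{ke^{2B}}{2^{11}n},
\]
which completes the proof. \qed

\end{document}
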